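# A SHORT CONVERGENCE PROOF FOR THE MODIFIED UNSYMMETRIC SOR–NEWTON METHOD UNDER THE CVETKOVIĆ–KREJIĆ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cvetković and Krejić gave a sufficient condition, $\delta_1\delta_2<1$, for global convergence of the modified unsymmetric SOR–Newton method on systems $Ax+S(x)=0$, where $A$ has nonzero diagonal entries and $S$ is a diagonal mapping with bounded derivative. Their theorem is proved here in full by examining a single component, with no induction over the components and no matrix theory. Their local theorem for strictly diagonally dominant Jacobians is also proved directly, assuming that the diagonal partial derivatives exist near the solution and are continuous at it.

*AMS Mathematics Subject Classification (2020):* 65H10

*Key words and phrases:* Almost linear systems, unsymmetric SOR, Sassenfeld criterion, maximum principle.

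## 1. Introduction

Consider the system $F(x)=0$, where $F=[f_1,\dots,f_n]^T:D\subset\mathbb R^n\to\mathbb R^n$, and fix real parameters $\sigma\ne0$ and $\omega\neq0$. One iteration $x^k\mapsto x^{k+1}$ of the unsymmetric SOR–Newton (USSORN) method consists of two half iterations,

$$z_i\leftarrow z_i-\sigma\,\frac{f_i(z)}{\partial_i f_i(z)},\qquad i=1,\dots,n,\tag{1}$$

$$z_i\leftarrow z_i-\omega\,\frac{f_i(z)}{\partial_i f_i(z)},\qquad i=n,\dots,1.\tag{2}$$

The vector $z$ starts as $x^k$, is overwritten one component at a time, and ends as $x^{k+1}$.

Methods of this type are treated in [5], and the nonlinear symmetric SOR method in [1]. Theorems 1–3 below are due to Cvetković and Krejić [3]. The main one is Theorem 2, on global convergence of a modified method for almost linear systems under the condition $\delta_1\delta_2<1$. Among its predecessors, [3] cites [4], which I have not seen.

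The proof in [3] rests on two inductions over the components, which are not written out and whose constants involve four recurrences. In the proof given here, the recurrences for a half iteration are merged into one identity. The numbers satisfying this identity are used as weights, and one inequality, at the component with the largest weighted difference, replaces the induction. The contraction principle and the multiplication of the two Lipschitz constants are kept from [3]. The contraction principle is applied to a half iteration, which also closes a gap in the identification of the limit.

The ingredients have classical origins. For linear systems and $\sigma=1$, the weights are Sassenfeld's numbers [6]. Wihler [8] generalizes Sassenfeld's bound for linear systems by using the nonnegative inverse of a comparison matrix. Vigna [7] obtains weighted estimates for linear SOR by induction. Examining the largest component is the textbook way to treat the Gauss–Seidel method for strictly diagonally dominant matrices, and the largest ratio of two vectors is familiar from Collatz [2]. No result of these papers is needed below.

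Throughout, $\|\cdot\|$ is the maximum norm. For a matrix $[a_{ij}]$ with nonzero diagonal entries, put

$$b_{ij}=\Big|\frac{a_{ij}}{a_{ii}}\Big|,\qquad l_i=\sum_{j<i}b_{ij},\qquad u_i=\sum_{j>i}b_{ij}.$$

Section 3 contains the main proof and is independent of Section 2.

## 2. Local convergence

In [3], the local theorem is obtained by differentiating the iteration operator and then invoking Ostrowski's theorem and the linear USSOR theory. A direct estimate avoids all three steps.

The assumption on $\partial_if_i$ below is not stated in [3], but some such assumption is necessary. For example, $f(t)=t+2t^2\sin(1/t)$, $f(0)=0$, has $f'(0)=1$, yet (1) is undefined at points arbitrarily close to $0$.

**Theorem 1.** *Let $F$ be Fréchet differentiable at a zero $x^*$ interior to $D$, and let each $\partial_if_i$ exist near $x^*$ and be continuous at $x^*$. Suppose that $F'(x^*)=[a_{ij}]$ is strictly diagonally dominant. Put $\varepsilon=\max_i(l_i+u_i)<1$ and $h(\alpha)=|1-\alpha|+\varepsilon|\alpha|$. Assume that*

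(a) $\varepsilon-1<2\varepsilon\sigma<\varepsilon+1$,

(b) $h(\sigma)-1<(h(\sigma)+\varepsilon)\,\omega<h(\sigma)+1$,

(c) $|1-\sigma|(1-\varepsilon)\,\omega>h(\sigma)-1$ *and* $|1-\sigma|(1+\varepsilon)\,\omega<1+|1-\sigma|-\varepsilon|\sigma|$.

*Then the method (1), (2) converges to $x^*$ from every sufficiently close starting point.*

Conditions (a)–(c) describe the area $\mathcal O(\varepsilon)$ of [3], with denominators cleared.

*Proof.* Take $x^*=0$. Then

$$\frac{f_i(z)}{\partial_if_i(z)}=\sum_j\frac{a_{ij}}{a_{ii}}z_j+o(\|z\|).$$

Hence a half iteration $x\mapsto x'$ with parameter $\alpha$ is defined for small $x$, and all its intermediate vectors $z$ are $O(\|x\|)$. Each $z_j$ equals $x_j$ or $x'_j$, so the largest component of $x'$ gives

$$\|x'\|\le|1-\alpha|\,\|x\|+\varepsilon|\alpha|\max\{\|x\|,\|x'\|\}+o(\|x\|).$$

If $\varepsilon|\alpha|<1$, it follows that $\|x'\|\le(\varphi(\alpha)+o(1))\|x\|$, where

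$$\varphi=\max\{h,H\},\qquad H(\alpha)=\frac{|1-\alpha|}{1-\varepsilon|\alpha|}=h(\alpha)+\frac{\varepsilon|\alpha|\,(h(\alpha)-1)}{1-\varepsilon|\alpha|}.$$

Thus $\varphi=h$ where $h<1$, and $\varphi=H\ge1$ where $h\ge1$. By (a), $\varepsilon|\sigma|<1$. It remains to check that $\varepsilon|\omega|<1$ and $\varphi(\sigma)\varphi(\omega)<1$. Both claims are clear if $h(\sigma)<1$ and $h(\omega)<1$.

If $h(\sigma)<1\le h(\omega)$, then $\omega\notin(0,1]$, and (b) reads $h(\sigma)|1-\omega|+\varepsilon|\omega|<1$. This gives $\varepsilon|\omega|<1$ and $h(\sigma)H(\omega)<1$.

If $h(\sigma)\ge1$, then (c) forces $\omega>0$, so $h(\omega)=\max\{1-(1-\varepsilon)\omega,\ (1+\varepsilon)\omega-1\}$. Now (c) reads $H(\sigma)h(\omega)<1$. In particular $h(\omega)<1$, and both claims follow. $\square$

## 3. Global convergence

Let the system be

$$f_i(x)=\sum_{j=1}^n a_{ij}x_j+s_i(x_i)=0,\qquad i=1,\dots,n,\tag{3}$$

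with real $a_{ij}$, $a_{ii}\ne0$, and differentiable $s_i:\mathbb R\to\mathbb R$. Replace the denominators in (1) and (2) by $a_{ii}$, and call the resulting half iterations $\mathcal L$ and $\mathcal U$. The modified USSORN method is

$$x^{k+1}=\mathcal U(\mathcal L(x^k)),\qquad k=0,1,\dots\tag{4}$$

The convergence condition of [3] is expressed through the nonnegative numbers

$$p_{1i}=\sum_{j<i}b_{ij}\big(|1-\sigma|+|\sigma|p_{1j}\big)+u_i,\qquad p_{2i}=1+|\sigma|\sum_{j<i}b_{ij}p_{2j},$$

$$q_{1i}=\sum_{j>i}b_{ij}\big(|1-\omega|+|\omega|q_{1j}\big)+l_i,\qquad q_{2i}=1+|\omega|\sum_{j>i}b_{ij}q_{2j}.$$

**Theorem 2.** *Let $\sigma,\omega\ne0$, and assume that*

(a) $|s_i'(t)|\le\gamma$ *for all $i$ and all $t\in\mathbb R$,*

(b) $|a_{ii}|\ge a>0$ *for all $i$,*

(c) $\delta=\delta_1\delta_2<1$, *where*

$$\delta_1=\max_i\Big\{|1-\sigma|+|\sigma|\Big(p_{1i}+\frac\gamma a\,p_{2i}\Big)\Big\},\qquad \delta_2=\max_i\Big\{|1-\omega|+|\omega|\Big(q_{1i}+\frac\gamma a\,q_{2i}\Big)\Big\}.$$

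*Then (3) has exactly one solution $x^*$, and for every $x^0\in\mathbb R^n$ the iterates (4) converge to it, with $\|x^k-x^*\|\le\delta^k\|x^0-x^*\|$.*

*Proof.* We first show that $\delta_1$ is a Lipschitz constant for $\mathcal L$. We may take $\gamma>0$, since the case $\gamma=0$ follows by letting $\gamma\downarrow0$.

Let $c_i$ be the expression maximized in $\delta_1$, and put $r_i=|1-\sigma|+|\sigma|(u_i+\gamma/a)>0$. The definitions give $p_{1i}+(\gamma/a)p_{2i}=u_i+\gamma/a+\sum_{j<i}b_{ij}c_j$, and so

$$c_i=r_i+|\sigma|\sum_{j<i}b_{ij}c_j.\tag{5}$$

In particular, $c_i>0$. The vector $x'=\mathcal L(x)$ satisfies

$$x_i'=(1-\sigma)x_i-\frac{\sigma}{a_{ii}}\Big(\sum_{j<i}a_{ij}x_j'+\sum_{j>i}a_{ij}x_j+s_i(x_i)\Big).\tag{6}$$

Let $y'=\mathcal L(y)$, and let $\theta=\max_j|x_j'-y_j'|/c_j$ be attained at $j=i$. Subtract the equations (6) for $x$ and $y$ at this one index. The mean value theorem and (5) give

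$$\theta c_i\ \le\ r_i\|x-y\|+\theta\,|\sigma|\sum_{j<i}b_{ij}c_j\ =\ r_i\|x-y\|+\theta\,(c_i-r_i).$$

Hence $\theta\le\|x-y\|$, and therefore $\|x'-y'\|\le\delta_1\|x-y\|$. Numbering the equations and unknowns backwards shows that $\delta_2$ is a Lipschitz constant for $\mathcal U$.

A half iteration updates each component once, so it fixes $x$ exactly when none of its updates moves $x$. Since $\sigma,\omega\neq0$, this means $F(x)=0$. By (c), at least one of $\mathcal L$, $\mathcal U$ is a contraction of $\mathbb R^n$, and so has a unique fixed point $x^*$. Thus $x^*$ is the unique solution of (3), both half iterations fix it, and

$$\|x^{k+1}-x^*\|\le\delta_2\delta_1\|x^k-x^*\|.\qquad\square$$

In [3] the contraction principle is applied to $\mathcal U\circ\mathcal L$. That alone does not show that the limit solves (3), because in general the composition can have other fixed points. For $n=1$, $f_1(x)=x$ and $\sigma=\omega=2$, it is the identity. The last paragraph of the proof shows that (c) excludes such fixed points.

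The explicit convergence area of [3] also follows from (5), without further auxiliary estimates.

**Theorem 3.** *Let $\sigma,\omega\neq0$, and assume (a) and (b) of Theorem 2. Suppose that $|\sigma|l_i<1$ and $|\omega|u_i<1$ for all $i$, and that*

$$\delta^*=\max_{i,j}\ \frac{|1-\sigma|+|\sigma|(u_i+\gamma/a)}{1-|\sigma|l_i}\cdot\frac{|1-\omega|+|\omega|(l_j+\gamma/a)}{1-|\omega|u_j}<1.$$

*Then $\delta\le\delta^*$, and the conclusions of Theorem 2 hold.*

*Proof.* Identity (5) holds for every $\gamma\ge0$. At an index with $c_i=\delta_1$ it gives $\delta_1\le r_i+|\sigma|l_i\delta_1$, so $\delta_1\le r_i/(1-|\sigma|l_i)$. The backward numbering bounds $\delta_2$ by the second factor for some $j$. $\square$

## 4. Numerical example

The hypotheses allow one of the half iterations to expand distances. Take the block tridiagonal test matrix of [3]. Its diagonal entries equal $8$, its other nonzero entries equal $-1$, and each row has at most two of these on either side of the diagonal. Thus $a=8$ and $l_i,u_i\le1/4$. For $\gamma=1$, $\sigma=1$ and $|\omega|<4$,

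$$\delta^*\le\frac12\cdot\frac{8|1-\omega|+3|\omega|}{8-2|\omega|}.$$

Theorem 3 therefore gives global convergence for $-8/15<\omega<8/5$, $\omega\ne0$.

Let $\omega=-1/4$. If $x$ and $y$ differ only in the last component, the first update of $\mathcal U$ shows that

$$\|\mathcal U(x)-\mathcal U(y)\|\ge\Big(\frac54-\frac1{32}\Big)\|x-y\|=\frac{39}{32}\|x-y\|.$$

So $\mathcal U$ is not a contraction. The solution is the fixed point of $\mathcal L$, and each full iteration multiplies the norm of the error by at most $43/60$.

## References

[1] Alefeld, G., Volkmann, P., Zur Konvergenz des SSOR-Verfahrens für nichtlineare Gleichungssysteme, Numer. Math. 50 (1986), 111–121.

[2] Collatz, L., Einschließungssatz für die charakteristischen Zahlen von Matrizen, Math. Z. 48 (1942), 221–226.

[3] Cvetković, Lj., Krejić, N., Local and global convergence of the unsymmetric SOR–Newton method, Univ. u Novom Sadu Zb. Rad. Prirod.-Mat. Fak. Ser. Mat. 23, 2 (1993), 381–391.

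[4] Herceg, D., Cvetković, Lj., On a method for solving almost linear system of equations, Univ. u Novom Sadu Zb. Rad. Prirod.-Mat. Fak. Ser. Mat. 21, 1 (1991), 15–22.

[5] Ortega, J.M., Rheinboldt, W.C., Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York 1970.

[6] Sassenfeld, H., Ein hinreichendes Konvergenzkriterium und eine Fehlerabschätzung für die Iteration in Einzelschritten bei linearen Gleichungen, Z. Angew. Math. Mech. 31 (1951), 92–94.

[7] Vigna, S., Supremum-norm convergence for step-asynchronous successive overrelaxation on M-matrices, arXiv:1404.3327 (2014).

[8] Wihler, T.P., A generalized Sassenfeld criterion and its relation to H-matrices, Electron. Trans. Numer. Anal. 58 (2023), 621–628; preprint arXiv:2201.05628.
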